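# A sharp Dini threshold for second-order sufficient conditions in measure control of a quasilinear elliptic PDE in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse control by measures of the Dirichlet problem for $-\nabla\cdot\xi(y)\nabla y=u$ on a three-dimensional Lipschitz domain, where $\xi\in C^2$ lies between two positive constants. Let $\xi$ be nonconstant, let the cost parameter be small, and let $\omega$ be any non-Dini modulus of continuity with $\omega(r)/\sqrt r$ nonincreasing. We construct a desired state of class $C^\omega$ and a stationary control at which the second derivative is coercive in all directions, but which is not a local solution, even for the total variation norm. For Dini continuous desired states we prove that coercivity on the extended critical cone, at the stationary control alone, implies quadratic growth in an $L^2$-neighbourhood of the state.

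*Mathematics Subject Classification.* Primary: 49K20, 35J62; Secondary: 35R06, 31B15.

*Key words and phrases.* measure controls, quasilinear elliptic equation, second-order conditions, counterexample, Dini continuity.

## 1. Introduction

The subject of this paper is the validity of second-order sufficient optimality conditions, in space dimension 3, for the problem

$$\text{(P)}\qquad \min_{u\in\mathcal M(\Omega)} J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\gamma\|u\|_{\mathcal M(\Omega)},$$

$$\text{(Eq)}\qquad\text{s.t.}\quad\begin{cases}-\nabla\cdot\xi(y)\nabla y=u&\text{in }\Omega,\\ y=0&\text{on }\partial\Omega.\end{cases}$$

The precise assumptions are collected in Section 1.1. We ask whether coercivity of the second derivative at a stationary control $\bar u$ makes $\bar u$ a local solution. The answer is decided by the modulus of continuity $\omega$ of $y_d$. It is positive if $\int_0^1\omega(r)\,\mathrm dr/r<\infty$. If the integral diverges, there are counterexamples for every nonconstant $\xi$ and every sufficiently small $\gamma$. For instance, the modulus $|\log r|^{-\alpha}$ suffices exactly when $\alpha>1$.

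Measure controls have been studied for linear elliptic equations in, e.g., [3, 13] and for semilinear ones in [4, 14]. Problem (P), with more general coefficients and boundary conditions, is due to Hoppe [7], who obtained three sufficient conditions. The first [7, Theorem 4.4] follows Casas and Kunisch [4, Theorem 4.2] and requires coercivity at all controls near $\bar u$. The second [7, Theorem 4.5] requires it only at $\bar u$, but compares $\bar u$ only with controls whose states are uniformly close to that of $\bar u$. Both are limited to dimension at most 2. The third [7, Theorem 4.8] covers dimension 3 for a modified problem $(\mathrm P^\infty)$, posed on the measures with bounded potential and in a norm that again forces uniform closeness of the states. Our results show that in dimension 3 this last restriction cannot be removed for continuous $y_d$, and they identify the moduli for which it can.

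Second-order conditions for Dirac controls at prescribed points can be found in [11, 12]. The no-gap theory of Wachsmuth and Walter [16] assumes that the observation of $\delta_x$ is a differentiable function of $x$ with values in a Hilbert space, which is not the case for (P). To our knowledge, the literature contains neither a counterexample of the present kind nor a sufficiency theorem for (P) itself in dimension 3.

The difficulty comes from scaling. In dimension 3, a mass of order $r$ on a set of diameter $r$ has a potential of order one. Rearranging this mass is a small perturbation of the control, but all terms in the Taylor expansion of the tracking functional from the second on are then of the same order $r^3$. The question is therefore whether a stationary control can carry such masses at arbitrarily small scales. Without the Dini condition we produce them as a sequence of charged discs. Under the Dini condition we exclude them by an almost monotonicity formula.

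Several ideas come from obstacle problems. Contact sets with accumulating components go back to Schaeffer [15], and Blank [1] showed that the Dini condition is critical for the regularity of the classical free boundary. One-sided bounds for second derivatives of the biharmonic fundamental solution were used by Frehse [5] and by Caffarelli and Friedman [2]. Our adjoint equation is nonlinear in the state, so we use such a bound one scale at a time.

Section 2 introduces the optimality conditions. The counterexample is constructed in Section 3, and the matching positive result is proven in Section 4.

**1.1. Notation and Assumptions.** We write $\mathcal M(\Omega)=C_0(\Omega)^*$, $\|\cdot\|_s$ for $L^s$-norms, and $B_r(x)$ for open balls, with $B_r=B_r(0)$. The Newtonian potential of a measure is $N\mu=(4\pi|\cdot|)^{-1}*\mu$. The symbol $\lesssim$ denotes an inequality up to a constant factor, and $\simeq$ a two-sided one.

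**Assumption 1.1.** $\Omega\subset\mathbb R^3$ is a bounded domain with Lipschitz boundary, $\xi\in C^2(\mathbb R)$ satisfies $0<\inf\xi\le\sup\xi<\infty$, $\gamma>0$, and $y_d\in L^\infty(\Omega)$.

This assumption is in force throughout.

**Definition 1.2.** A *modulus* is a nondecreasing function $\omega\colon(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(r)/\sqrt r$ is nonincreasing. It is *Dini* if $\int_0^1\omega(r)\,\mathrm dr/r<\infty$. We write $h\in C^\omega$ if $|h(x)-h(x')|\lesssim\omega(|x-x'|)$.

Every Dini continuous function on $\overline\Omega$, and hence every Hölder continuous one, belongs to $C^\omega$ for a Dini modulus in this sense. Indeed, if $\omega_0$ is its usual modulus of continuity, one may take $\omega(r)=\sqrt r+\sup_{\lambda\ge1}\lambda^{-1/2}\omega_0(\lambda r)$.

## 2. Stationary controls and second-order conditions

We first recall the Kirchhoff transform and the optimality system from [7]. Then we formulate the conditions that will be compared.

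**2.1. Stationary controls.** Let $\Xi(s)=\int_0^s\xi$ and $\phi=\Xi^{-1}\in C^3(\mathbb R)$. Let $G$ be the inverse of $-\Delta$ with Dirichlet conditions, and extend its values by zero outside $\Omega$. For $q<3/2$ close to $3/2$ the following holds [7, Example 1.4, Propositions 2.2 and 2.4]. The operator $G\colon W^{-1,q}(\Omega)\to W^{1,q}_0(\Omega)\hookrightarrow L^2(\Omega)$ is bounded, it is sequentially weak-$\star$-to-strong continuous on $\mathcal M(\Omega)$, and the unique solution of (Eq) in $W_0^{1,q}(\Omega)$ is $S(u)=\phi(Gu)$. Moreover, for $h\in L^2(\Omega)$ we have $Gh\in C_0(\Omega)$ and $\int Gh\,\mathrm dv=\int h\,Gv\,\mathrm dx$.

If $v$ has compact support in $\Omega$, then $Nv-Gv$ is harmonic in $\Omega$ with boundary values $Nv$. If, in addition, $v(\Omega)=0$ and $\operatorname{supp}v\subset\overline{B_s(x)}$, then $|Nv|\lesssim s\|v\|_{\mathcal M}|\cdot-x|^{-2}$ outside $B_{2s}(x)$. For $x$ in a fixed compact subset of $\Omega$ and small $s$, the maximum principle thus gives

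$$\|Nv-Gv\|_{L^2(\mathbb R^3)}+\|Nv-Gv\|_{L^\infty(\mathbb R^3)}\lesssim s\|v\|_{\mathcal M}.\tag{2.1}$$

Put $f(x,w)=\frac12(\phi(w)-y_d(x))^2$, $F(u)=\int_\Omega f(x,Gu)\,\mathrm dx$, and $\hat J=F+\gamma\|\cdot\|_{\mathcal M}$. With $y=\phi(w)$ we have

$$f_w=\frac{y-y_d}{\xi(y)},\qquad f_{ww}=\frac1{\xi(y)^2}\Big(1-\frac{\xi'(y)}{\xi(y)}(y-y_d)\Big).\tag{2.2}$$

Given $\bar u\in\mathcal M(\Omega)$, let $\bar w=G\bar u$, $\bar y=\phi(\bar w)$, and $\bar p=Gf_w(\cdot,\bar w)$. We call $\bar u$ *stationary* if

$$|\bar p|\le\gamma,\qquad\operatorname{supp}\bar u^\pm\subset\{\bar p=\mp\gamma\}.\tag{2.3}$$

These are the first-order conditions of [7, Theorem 3.2]. They imply that the supports of $\bar u^+$ and $\bar u^-$ are disjoint compact subsets of $\Omega$. The roles of the two are exchanged by the symmetry

$$(u,y,y_d,\xi)\mapsto(-u,-y,-y_d,\xi(-\,\cdot)).\tag{2.4}$$

The next observation is known from [13] and [4, Theorem 5.1]; see also [7, Section 4.4]. We include the short argument.

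**Lemma 2.1.** *If $\bar u$ is stationary, then $N\bar u^+$ and $N\bar u^-$ are bounded on $\mathbb R^3$. In particular, $\bar w\in L^\infty(\Omega)$.*

*Proof.* Near $\operatorname{supp}\bar u^+$, the function $\bar w$ is the sum of $N\bar u^+$ and a harmonic function, and so it is lower semicontinuous. If $\bar w(x)>\Xi(\|y_d\|_\infty)$ at some $x\in\operatorname{supp}\bar u^+$, then $-\Delta\bar p>0$ near $x$. This is impossible at a minimum point of $\bar p$. Hence $N\bar u^+$ is bounded on $\operatorname{supp}\bar u^+$. By the maximum principle for potentials [10, Theorem 1.10], the same bound holds everywhere. For $\bar u^-$ use (2.4). ∎

**2.2. Second-order conditions.** Let $\bar u$ be stationary. As in [7, (3.1), (4.1)] we set

$$z_v=\frac{Gv}{\xi(\bar y)},\qquad F''(\bar u)v^2=\int_\Omega f_{ww}(x,\bar w)(Gv)^2\,\mathrm dx,\qquad v\in\mathcal M(\Omega).$$

Note that $\|z_v\|_2\simeq\|Gv\|_2\simeq\|S(\bar u+v)-\bar y\|_2$. The convex functional

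$$D(u):=\gamma\|u\|_{\mathcal M}+\int\bar p\,\mathrm du=\int(\gamma+\bar p)\,\mathrm du^++\int(\gamma-\bar p)\,\mathrm du^-$$

is nonnegative and vanishes at $\bar u$. With $\mathcal R(x,z)=f(x,\bar w+z)-f(x,\bar w)-f_w(x,\bar w)z$, the definition of $\bar p$ yields

$$\hat J(\bar u+v)-\hat J(\bar u)=D(\bar u+v)+\int_\Omega\mathcal R(x,Gv)\,\mathrm dx.\tag{2.5}$$

Since $\bar w$ is bounded and $f$ grows quadratically,

$$|\mathcal R(x,z)|\lesssim z^2,\qquad\big|\mathcal R(x,z)-\tfrac12f_{ww}(x,\bar w)z^2\big|\lesssim\min(z^2,|z|^3).\tag{2.6}$$

In particular, $\frac12F''(\bar u)v^2$ is the second Taylor coefficient of $t\mapsto F(\bar u+tv)$ for every $v$.

The extended critical cone is $C^\tau_{\bar u}=\{v\colon D'(\bar u;v)\le\tau\|z_v\|_2\}$, and $C_{\bar u}=C^0_{\bar u}$ is the critical cone. Here $D'(\bar u;v)=\hat J'(\bar u;v)$, and $0\le D'(\bar u;v)\le D(\bar u+v)$. We compare the following three properties, each required for some positive constants:

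$$\begin{aligned}
&\text{(SSC)}&&F''(\bar u)v^2\ge\kappa\|z_v\|_2^2&&\text{for all }v\in C^\tau_{\bar u},\\
&\text{(MG)}&&D(\bar u+v)+\tfrac12F''(\bar u)v^2\ge\delta\|z_v\|_2^2&&\text{whenever }\|z_v\|_2\le\varepsilon,\\
&\text{(QG)}&&\hat J(\bar u+v)\ge\hat J(\bar u)+\delta\|z_v\|_2^2&&\text{whenever }\|z_v\|_2\le\varepsilon.
\end{aligned}$$

Property (MG) is quadratic growth of the second-order model of $\hat J$. It follows from (SSC), because $D(\bar u+v)>\tau\|z_v\|_2$ for $v\notin C_{\bar u}^\tau$. Property (QG) makes $\bar u$ a strict local solution with respect to both $\mathcal M(\Omega)$ and $W^{-1,q}(\Omega)$, with $q$ as above.

**Remark 2.2.** The displayed definition of $C^\tau_{\bar u}$ in [7] contains $\|z_v\|_2^2$, while the proofs there use $\|z_v\|_2$. With the square, every measure has a positive multiple in the set, so that (SSC) becomes coercivity on all of $\mathcal M(\Omega)$. Our theorems hold for either reading.

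## 3. A counterexample for every non-Dini modulus

In this section we show that even coercivity on the whole control space does not imply local optimality.

**Theorem 3.1.** *Let $\Omega$ and $\xi$ be as in Assumption 1.1, with $\xi$ nonconstant. There is $\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0]$ and every modulus $\omega$ that is not Dini, there are a compactly supported $y_d\in C^\omega$, a stationary control $\bar u$, constants $\kappa,\delta>0$, and nonzero directions $v_k\in C_{\bar u}$ such that:*

1. *$F''(\bar u)v^2\ge\kappa\|z_v\|_2^2$ for all $v\in\mathcal M(\Omega)$;*
2. *$v_k\to0$ in $\mathcal M(\Omega)$ and in $H^{-1}(\Omega)$, and the states $S(\bar u+v_k)$ are bounded in $L^\infty(\Omega)$;*
3. *$\hat J(\bar u+v_k)\le\hat J(\bar u)-\delta\|z_{v_k}\|_2^2$ for all $k$.*

By [7, Theorem 4.8], this $\bar u$ is a strict local solution of $(\mathrm P^\infty)$. Thus strict local solutions of $(\mathrm P^\infty)$ need not be local solutions of (P).

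In view of (2.4) we assume that $\xi'$ takes a negative value. We first solve a model problem on $\mathbb R^3$ and then insert small copies of its solution into $\Omega$.

**3.1. A charged disc.** We use two classical formulas; see, e.g., [8, Chapter VII]. First, the equilibrium potential of the disc $\mathbb D=\{x_3=0,\ |x|\le1\}$ is

$$U(x)=\frac2\pi\arcsin\frac2{d_++d_-},\qquad d_\pm^2=\Big(\sqrt{x_1^2+x_2^2}\pm1\Big)^2+x_3^2 .$$

It is the Newtonian potential of a positive measure of mass 8 on $\mathbb D$. We have $0<U\le1$, $U=1$ on $\mathbb D$, $U\in C^{1/2}(\mathbb R^3)$, and $|\nabla^jU|\lesssim|x|^{-1-j}$ for $|x|\ge2$. For $0<s<1$ the set $\{U\ge s\}$ is a solid ellipsoid centred at $0$.

Second, for $\mathcal E=\{\sum x_i^2/a_i^2\le1\}$, Dirichlet's formula reads

$$N1_{\mathcal E}(x)=\frac{a_1a_2a_3}4\int_0^\infty\Big(1-\sum_i\frac{x_i^2}{a_i^2+\lambda}\Big)^+\prod_i(a_i^2+\lambda)^{-1/2}\,\mathrm d\lambda.\tag{3.1}$$

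For a constant desired state $c$ put $f_c(w)=\frac12(\phi(w)-c)^2$ and $g=-f_c'$. Contracting the charge of $\mathbb D$ onto $\varepsilon\mathbb D$ changes the potential by

$$Z=\varepsilon^{-1}U(\cdot/\varepsilon)-U.$$

The next lemma says that this can lower the cost, although $f_c$ is strictly convex on the range of the original potential.

**Lemma 3.2.** *There are $c\in\mathbb R$, $b\ne0$, $t>0$, $\varepsilon\in(0,1)$, and a compact neighbourhood $\mathcal I$ of $b$ such that for all $\beta\in\mathcal I$:*

1. *$g>0$ and $g'<0$ on $[\beta,\beta+t]$;*
2. *$\displaystyle I(\beta):=\int_{\mathbb R^3}t^2Z^2\int_0^1(1-\theta)f_c''(\beta+tU+\theta tZ)\,\mathrm d\theta\,\mathrm dx<0$.*

*Proof.* On $\{\xi'<0\}$ define $\psi(y)=y-\xi(y)/\xi'(y)>y$. We claim that $\psi'(y_*)<0$ at some point $y_*$. Otherwise, pick $y_1$ with $\xi'(y_1)<0$ and extend $(y_0,y_1]\subset\{\xi'<0\}$ maximally to the left. On this interval $\psi\le\psi(y_1)$, that is,

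$$\xi'(y)/\xi(y)\le-1/(\psi(y_1)-y).$$

If $y_0$ is finite, this gives $\xi'(y_0)<0$, contrary to maximality. If $y_0=-\infty$, integration shows that $\xi$ is unbounded. The claim follows.

Let $c=\psi(y_*)$ and $w_*=\Xi(y_*)$. By (2.2) we have $f_c''(w)=\xi(y)^{-3}\xi'(y)(c-\psi(y))$ near $w_*$. Hence

$$g(w_*)>0,\qquad f_c''(w_*)=0,\qquad f_c'''(w_*)<0.$$

Next let $U_0=2/(\pi|x|)$. Then $U-U_0\in L^2(\mathbb R^3)$, and $\|\varepsilon^{-1}U(\cdot/\varepsilon)-U_0\|_2^2=\varepsilon\|U-U_0\|_2^2$. So $Z\to U_0-U$ in $L^2$ as $\varepsilon\to0$. Since $Z\ge-1$ and $U_0\notin L^3(B_1)$, Fatou's lemma gives $\int Z^3\to+\infty$. We can therefore fix $\varepsilon$ with

$$I_0:=\int_{\mathbb R^3}\Big(\frac{2-U}2Z^2-\frac16Z^3\Big)\mathrm dx<0.$$

Put $b=w_*-2t$. As $Z$ is bounded, we have, uniformly in $x$ and $\theta$,

$$f_c''(b+tU+\theta tZ)=|f_c'''(w_*)|\,t\,(2-U-\theta Z)+o(t)\qquad(t\to0).$$

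Thus $I(b)=|f_c'''(w_*)|I_0t^3+o(t^3)$. For small $t$ we obtain $b\ne0$ and both assertions at $\beta=b$. They persist for nearby $\beta$ by continuity. ∎

We fix these parameters. The adjoint state of the model problem is a superposition of the well-known ellipsoidal solutions of the obstacle problem.

**Lemma 3.3.** *For $\beta\in\mathcal I$ there is a continuous function $P_\beta$ on $\mathbb R^3$ with*

$$\Delta P_\beta=g(\beta+tU),\qquad0\le P_\beta\le\tfrac12g(\beta)|x|^2,\qquad P_\beta=0\ \text{ on }\mathbb D.$$

*Moreover, $|\nabla^jP_\beta|\lesssim|x|^{2-j}$ for $|x|\ge4$ and $j\le2$, uniformly in $\beta$.*

*Proof.* Let $P_{\mathcal E}\ge0$ be given by (3.1) with the positive part replaced by the negative part. Then $P_{\mathcal E}=0$ on $\mathcal E$, and $P_{\mathcal E}=N1_{\mathcal E}-N1_{\mathcal E}(0)+Q_{\mathcal E}\le Q_{\mathcal E}$ with a nonnegative quadratic form $Q_{\mathcal E}$. Taking the Laplacian inside $\mathcal E$ gives $\Delta Q_{\mathcal E}=1$. Hence $\Delta P_{\mathcal E}=1-1_{\mathcal E}$ and $P_{\mathcal E}\le|x|^2/2$. Define

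$$P_\beta=\tfrac12g(\beta+t)x_3^2-t\int_0^1g'(\beta+ts)P_{\{U\ge s\}}\,\mathrm ds.$$

Its Laplacian is $g(\beta+t)-t\int_U^1g'(\beta+ts)\,\mathrm ds=g(\beta+tU)$. It vanishes on $\mathbb D$, and Lemma 3.2.1 gives the two-sided bound. The derivative bounds follow from interior Schauder estimates on $B_{|x|/2}(x)$. ∎

**3.2. A sequence of discs.** Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. For $k\ge k_0$ let $x^k=(4^{-k},0,0)$ and $d_k=4^{-k-1}$. The balls $B_{2d_k}(x^k)$ are pairwise disjoint. The large integer $k_0$ will be chosen last, and the constants below depend neither on $k$ nor on $k_0$. Let $\varrho(x)$ be the distance from $x$ to $\{0\}\cup\{x^k\colon k\ge k_0\}$.

Since $\omega$ is not Dini, $\sum_i\omega(2^{-i}d_k)=\infty$. We can thus choose numbers $0\le\lambda_{ki}\le\omega(2^{-i}d_k)$, $0\le i\le n_k$, with $\sum_i\lambda_{ki}=1$. This is the only use of the divergence. The cut-off function

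$$\chi_k(x)=\sum_{i=0}^{n_k}\lambda_{ki}\,\chi\big(2^i(x-x^k)/d_k\big)$$

is supported in $B_{d_k}(x^k)$ and equals 1 on $B_{s_k}(x^k)$, where $s_k=2^{-n_k-1}d_k$. The gradients of its summands live on disjoint dyadic shells, so

$$|\nabla^j\chi_k|\lesssim\omega(\varrho)\varrho^{-j},\qquad j=1,2,3.\tag{3.2}$$

We put $r_k=s_k^3$ and define

$$U_k=U\Big(\frac{\cdot-x^k}{r_k}\Big),\qquad\tilde U_k=\Big(1-\chi\Big(\frac{\cdot-x^k}{s_k}\Big)\Big)U_k,$$

$$W=b+t\sum_kU_k,\qquad\tilde W=b+t\sum_k\tilde U_k.$$

We have $\|\tilde U_k\|_{W^{1,\infty}}\lesssim r_k/s_k^2=s_k$, so $\|\tilde W-b\|_{W^{1,\infty}}\to0$ as $k_0\to\infty$. Hence $\beta_k=\tilde W(x^k)$ and $\beta_\infty=\tilde W(0)$ lie in $\mathcal I$ for large $k_0$, and $|\beta_k-\beta_\infty|\lesssim d_k$. On $B_{2d_k}(x^k)$ we can write

$$W=\beta_k+tU_k+h_k,\qquad h_k(x^k)=0,\quad|\nabla h_k|\lesssim1.\tag{3.3}$$

For the adjoint state let $P_k=r_k^2P_{\beta_k}((\cdot-x^k)/r_k)$ and

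$$Q=\frac{x_3^2}2\Big[g(\beta_\infty)+\sum_k\big(g(\beta_k)-g(\beta_\infty)\big)\chi\Big(\frac{x-x^k}{2d_k}\Big)\Big],\qquad P=Q+\sum_k\chi_k(P_k-Q).$$

The third derivatives of $Q$ are bounded, and $Q=\frac12g(\beta_k)x_3^2$ on $B_{d_k}(x^k)$. At every point, $P$ is a convex combination of nonnegative functions. We obtain

$$0\le P\le\tfrac12|x|^2\max_{\mathcal I}g,\qquad P=0\ \text{ on }\{0\}\cup\bigcup_k(x^k+r_k\mathbb D).\tag{3.4}$$

**Lemma 3.4.** *The defect $E=\Delta P-g(W)$ satisfies $\xi(\phi(W))E\in C^\omega(B_1)$, and $\|E\|_\infty\to0$ as $k_0\to\infty$.*

*Proof.* Let $T_k=2\nabla\chi_k\cdot\nabla(P_k-Q)+(P_k-Q)\Delta\chi_k$. By (3.2) and Lemma 3.3,

$$|T_k|+\varrho|\nabla T_k|\lesssim\omega(\varrho).$$

The functions $W$ and $\tilde W$ differ only where some $\chi_k$ equals 1. Together with (3.3) this gives

$$E=\big[\Delta Q-g(\tilde W)\big]+\sum_k\Big(T_k+\chi_k\big[g(\tilde W)-g(\beta_k)\big]-\chi_kh_k\int_0^1g'(W-\theta h_k)\,\mathrm d\theta\Big).\tag{3.5}$$

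For $x\in B_1$ with $\varrho(x)>0$, consider on $B^x=B_{\varrho(x)/8}(x)$ the submultiplicative norm

$$\|h\|_x=\sup_{B^x}|h|+\varrho(x)^{1/2}[h]_{C^{1/2}(B^x)}.$$

The first bracket in (3.5) is Lipschitz and vanishes where $\varrho=0$. Its norm is therefore $\lesssim\varrho(x)\lesssim\omega(\varrho(x))$. If $B^x$ meets none of the balls $B_{d_k}(x^k)$, there is no other term, and $W=\tilde W$ on $B^x$.

If $B^x$ meets $B_{d_k}(x^k)$, then $\varrho(x)=|x-x^k|$ and $B^x\subset B_{2d_k}(x^k)$. The Hölder continuity and decay of $U$ give $\|U_k\|_x\lesssim1$. Hence $W$, $\xi(\phi(W))$, and $g'(W-\theta h_k)$ have bounded norms, and so does $\chi_k$. The functions $h_k$ and $g(\tilde W)-g(\beta_k)$ are Lipschitz and vanish at $x^k$, so their norms are $\lesssim\varrho(x)$. Finally, $\|T_k\|_x\lesssim\omega(\varrho(x))$.

In both cases $H=\xi(\phi(W))E$ satisfies $\|H\|_x\lesssim\omega(\varrho(x))$. Also $H=0$ where $\varrho=0$. Let $x\ne x'$ with $\varrho(x')\le\varrho(x)$. If $x'\in B^x$, then

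$$|H(x)-H(x')|\lesssim\omega(\varrho(x))\big(|x-x'|/\varrho(x)\big)^{1/2}\le\omega(|x-x'|).$$

Otherwise both values are $\lesssim\omega(8|x-x'|)\lesssim\omega(|x-x'|)$. This proves the first assertion. For the second, note that $|E|\lesssim\omega(4^{-k_0})$ on the balls $B_{2d_k}(x^k)$, while $E=g(\beta_\infty)-g(\tilde W)$ elsewhere. ∎

**3.3. Proof of Theorem 3.1.** We may assume that $B_{6R}\subset\Omega$ for some $R\in(0,1]$.

*Step 1: the background.* Take the continuous function that equals 1 on $B_{2R}$, vanishes outside $B_{4R}$, and is harmonic in between. Radial mollification at scale $R/4$ gives $w_1\in C_c^\infty(\Omega)$ with $0\le w_1\le1$, $w_1=1$ on $B_R$, and $-\Delta w_1=\sigma_1-\sigma_2$. Here $\sigma_1,\sigma_2\ge0$ are nonzero, radial, and supported in disjoint shells away from $\overline{B_R}$.

Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, $\zeta=1$ on $B_R$, and $\operatorname{supp}\nabla\zeta\subset\{\sigma_1>0\}$. Choose $p_0\in C_c^\infty(\Omega)$ with $|p_0|\le1$ and

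$$p_0=-1\text{ on }B_R,\qquad p_0=-\operatorname{sign}b\text{ on }\operatorname{supp}\sigma_1,\qquad p_0=\operatorname{sign}b\text{ on }\operatorname{supp}\sigma_2.$$

Let $\gamma_0>0$ be such that

$$\gamma_0\|\Delta p_0\|_\infty|\xi'(\phi(w))|\le\tfrac12\qquad\text{for }|w|\le|b|+2t.\tag{3.6}$$

Given $\gamma\le\gamma_0$, take $R'\in(0,R]$ with $R'^2\max_{\mathcal I}g\le\gamma$. For an integer $n$, to be fixed in Step 3, let $\chi_*(x)=n^{-1}\sum_{i=0}^{n-1}\chi(2^ix/R')$. Then $\chi_*=1$ on $B_{R''}$, where $R''=2^{-n}R'$, and $|\nabla^j\chi_*|\lesssim n^{-1}|x|^{-j}$ for $j=1,2$. We require $k_0$ to be so large that all balls $B_{2d_k}(x^k)$ lie in $B_{R''/2}$.

*Step 2: the data and stationarity.* Define

$$\bar w=bw_1+t\zeta\sum_kU_k,\qquad\bar u=-\Delta\bar w,\qquad\bar y=\phi(\bar w),$$

$$\bar p=\gamma p_0+\chi_*P,\qquad y_d=\bar y+\xi(\bar y)\Delta\bar p.$$

All of these have compact support in $\Omega$, and the state and adjoint equations hold by construction. On $B_{R''}$ we have $\bar w=W$ and $y_d=c+\xi(\phi(W))E$. Outside $B_{R''/2}$ the functions $\bar w$ and $\bar p$ are smooth. Thus $y_d\in C^\omega$ by Lemma 3.4.

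The measure $\mu_k=-\Delta U_k$ is positive, has mass $8r_k$, and is supported on $x^k+r_k\mathbb D$. The control $\bar u$ is the sum of $t\sum_k\mu_k+b\sigma_1-b\sigma_2$ and a smooth function supported in $\operatorname{supp}\nabla\zeta$. The latter tends to zero uniformly as $k_0\to\infty$. For large $k_0$, $\bar u$ therefore has the sign of $b$ on $\operatorname{supp}\sigma_1$. Now (2.3) follows from (3.4) and the choice of $p_0$ and $R'$.

*Step 3: coercivity.* By (2.2),

$$F''(\bar u)v^2=\int_\Omega\big(1+\xi'(\bar y)\Delta\bar p\big)z_v^2\,\mathrm dx.$$

For large $k_0$ we have $|\bar w|\le|b|+2t$, so the weight is at least $1/2$ outside $B_R$ by (3.6). To treat $B_R$, consider the function $(w,s)\mapsto1+\xi'(\phi(w))s$ on the compact set

$$\Sigma=\{(w,g(w))\colon b\le w\le b+t\}\cup\big(\{b\}\times[0,g(b)]\big).$$

On the first part it equals $\xi(\phi(w))^2f_c''(w)>0$. On the second part it is affine and positive at both ends. Hence it has a positive lower bound on a neighbourhood of $\Sigma$.

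On $B_{R''}$ we have $b\le\bar w\le b+t+o(1)$ and $\Delta\bar p=g(\bar w)+o(1)$, uniformly as $k_0\to\infty$. On $B_R\setminus B_{R''}$ we have $\bar w=b+o(1)$ and $P=\frac12g(\beta_\infty)x_3^2$, so that $\Delta\bar p=g(\beta_\infty)\chi_*+O(1/n)$. Choosing first $n$ and then $k_0$ large places $(\bar w,\Delta\bar p)$ in the above neighbourhood throughout $B_R$. This proves assertion 1.

*Step 4: descent.* Let $v_k=-t\Delta\big[Z((\cdot-x^k)/r_k)\big]$. Adding $v_k$ to $\bar u$ replaces $t\mu_k$ by a positive measure of equal mass on $x^k+\varepsilon r_k\mathbb D$. As $\bar p=-\gamma$ there, $D(\bar u+v_k)=0$ and $v_k\in C_{\bar u}$. Moreover, $\|v_k\|_{\mathcal M}\le16tr_k$. Since $\nabla Z\in L^2(\mathbb R^3)$, scaling gives $\|v_k\|_{H^{-1}}^2\lesssim r_k$. By (2.1),

$$(Gv_k)(x^k+r_k\,\cdot)\to tZ\quad\text{in }L^2(\mathbb R^3)\cap L^\infty(\mathbb R^3).$$

This proves assertion 2. By (3.3) and Lemma 3.4, we also have $\bar w(x^k+r_k\,\cdot)\to\beta_\infty+tU$ and $y_d(x^k+r_k\,\cdot)\to c$, pointwise and boundedly. Now (2.5), Taylor's formula, and dominated convergence give

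$$r_k^{-3}\big(\hat J(\bar u+v_k)-\hat J(\bar u)\big)\to I(\beta_\infty)<0.$$

Since $\|z_{v_k}\|_2^2\simeq r_k^3$, assertion 3 holds after discarding finitely many $v_k$. ∎

## 4. Second-order sufficient conditions under the Dini condition

We now prove that the regularity of $y_d$ in Theorem 3.1 cannot be improved. No assumption on the structure of $\bar u$ or on the continuity of $\bar y$ is made.

**Theorem 4.1.** *Let Assumption 1.1 hold, let $y_d\in C^\omega$ with a Dini modulus $\omega$, and let $\bar u$ be stationary. Then* (MG) *and* (QG) *are equivalent. In particular,* (SSC) *implies* (QG).

Theorems 3.1 and 4.1 together give the announced threshold.

**Corollary 4.2.** *Let $\Omega$ and $\xi$ be as in Assumption 1.1, with $\xi$ nonconstant. A modulus $\omega$ is Dini if and only if, for all $\gamma>0$ and $y_d\in C^\omega$, every stationary control satisfying* (SSC) *is a local solution of* (P) *in $\mathcal M(\Omega)$.*

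The proof of Theorem 4.1 has two parts. In Section 4.1 we exclude concentrations of $\bar u$ like those of Section 3. In Section 4.2 we deduce that the Taylor remainder is negligible.

**4.1. Vanishing density of the control.** Lemma 2.1 gives $|\bar u|(B_r(x))\lesssim r$, and also $|\bar u|(B_r(x))=o(r)$ for each fixed $x$. What we need is uniformity in $x$.

**Proposition 4.3.** *In the setting of Theorem 4.1, suppose that for some $\kappa>0$*

$$F''(\bar u)v^2\ge\kappa\|Gv\|_2^2\quad\text{for all }v=\psi\bar u\text{ with bounded Borel functions }\psi.\tag{4.1}$$

*Then*

$$\lim_{r\to0}\ \sup_x\frac{|\bar u|(B_r(x))}r=0.\tag{4.2}$$

By (2.4) it suffices to treat $\mu=\bar u^+$, and we may assume $K=\operatorname{supp}\mu\ne\emptyset$. Multiplying $\gamma+\bar p$ by a nonnegative function in $C_c^\infty(\Omega)$ that equals 1 near $K$, we obtain a compactly supported function $P$ with

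$$P\ge0,\qquad P=0\text{ on }K,\qquad\Delta P\in L^\infty(\mathbb R^3).$$

Near $K$ we have $\Delta P=-f_w(\cdot,\bar w)$ and $\bar w=N\mu+h$ with a harmonic function $h$. For $x\in K$ and $r>0$ define

$$\Theta(x,r)=\int\frac{r^{1/2}\,\mathrm d\mu(\eta)}{(r+|\eta-x|)^{3/2}},\qquad m(x,r)=\frac1{4\pi}\int\frac{\mathrm d\mu(\eta)}{r+|\eta-x|},$$

$$a(x,r)=f_{ww}\big(x,h(x)+m(x,r)\big).$$

Thus $\Theta$ is a density of $\mu$ that includes tails, and $a$ is the coefficient of the linearized adjoint equation at scale $r$. Both $m$ and $a$ are bounded by Lemma 2.1. For $r\le\operatorname{diam}\Omega$ the definitions give

$$\sqrt r+\frac{\mu(B_r(x))}r+|a(x,r)-a(x,2r)|\lesssim\Theta(x,r),\tag{4.3}$$

$$\Theta(x,r)\simeq\Theta(x',r')\quad\text{if }|x-x'|\le r\text{ and }r/2\le r'\le2r.\tag{4.4}$$

Furthermore, $\int_0^\infty\Theta(x,r)\,\mathrm dr/r=8\pi N\mu(x)$. Hence there is $\Lambda$, independent of $x$ and $r$, with

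$$\sum_{j\ge0}\Theta(x,2^{-j}r)\le\Lambda,\qquad\text{and}\qquad\lim_{r\to0}\Theta(x,r)=0\ \text{ for each }x\in K.\tag{4.5}$$

The first auxiliary result compares $P$, at a single scale, with the convex function $M=\frac1{8\pi}|\cdot|*\mu$.

**Lemma 4.4.** *Fix finitely many $c_i\in\mathbb R$ and $t_i\in[-2,2]$ with $\sum c_i=\sum c_it_i=\sum c_it_i^2=0$. For $x\in K$, $|e|=1$, and $0<r\le\operatorname{diam}\Omega$, let $L\varphi=r^{-2}\sum c_i\varphi(x+rt_ie)$. If $\Theta=\Theta(x,r)\le1/3$, then*

$$|LM|\lesssim\Theta,\qquad|LP+a(x,r)\,LM|\lesssim\Theta^2\log(1/\Theta)+\omega(r).$$

*Proof.* Let $\Psi(\eta)=\frac1{8\pi}\sum c_i|\eta-t_ie|$ and $\Gamma=-\Delta\Psi=-\sum c_iN\delta_{t_ie}$. The moment conditions give $|\nabla^j\Psi|\lesssim|\eta|^{-2-j}$ for $|\eta|\ge3$. Consequently $\int\Gamma=0$, $N\Gamma=\Psi$, and

$$|\Gamma(\eta)|\lesssim(1+|\eta|)^{-4}+\sum_i|\eta-t_ie|^{-1}1_{B_1(t_ie)}(\eta).$$

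Put $V(\eta)=N\mu(x+r\eta)-m(x,r)$, which is uniformly bounded. From $P=-N\Delta P$ and Fubini's theorem we get

$$LP=\int\Gamma(\eta)\,\Delta P(x+r\eta)\,\mathrm d\eta,\qquad LM=\frac1r\int\Psi\Big(\frac{\eta-x}r\Big)\mathrm d\mu(\eta)=\int\Gamma V\,\mathrm d\eta.$$

The decay of $\Psi$ yields $|LM|\lesssim\Theta$. Next,

$$\big|\Delta P(x+r\eta)+f_w\big(x,h(x)+m(x,r)\big)+a(x,r)V(\eta)\big|\lesssim V(\eta)^2+\omega(r|\eta|).$$

For $r|\eta|$ below a fixed threshold this is Taylor's formula, and above the threshold it holds because the left-hand side is bounded. Since $\omega(r|\eta|)\le\omega(r)(1+|\eta|)^{1/2}$, we obtain

$$|LP+a(x,r)LM|\lesssim\int|\Gamma|V^2\,\mathrm d\eta+\omega(r).$$

To estimate the integral, let $V_{\eta'}(\eta)=|\eta-\eta'|^{-1}-(1+|\eta'|)^{-1}$. For $0<s\le1$,

$$\int\frac{V_{\eta'}^2}{(1+|\eta|)^4}\,\mathrm d\eta+\frac1s\int_{B_s(t_ie)}V_{\eta'}^2\,\mathrm d\eta\lesssim(1+|\eta'|)^{-3}.$$

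This is immediate for $|\eta'|\le6$. For $|\eta'|>6$, use $|V_{\eta'}|\lesssim(1+|\eta|)|\eta'|^{-2}$ on $\{|\eta|\le|\eta'|/2\}$, and estimate the two terms of $V_{\eta'}$ separately on the complement. As $V=(4\pi r)^{-1}\int V_{(\eta'-x)/r}\,\mathrm d\mu(\eta')$, Minkowski's inequality gives

$$\int\frac{V^2}{(1+|\eta|)^4}\,\mathrm d\eta+\frac1s\int_{B_s(t_ie)}V^2\,\mathrm d\eta\lesssim\Theta^2.\tag{4.6}$$

Split $B_1(t_ie)$ into $B_\Theta(t_ie)$ and $O(\log(1/\Theta))$ dyadic shells. Each piece contributes $O(\Theta^2)$ to $\int|\eta-t_ie|^{-1}V^2$. For the inner ball this holds because $V$ is bounded, and for the shells it follows from (4.6). Hence $\int|\Gamma|V^2\lesssim\Theta^2\log(1/\Theta)$. ∎

The second auxiliary result extracts the sign of $a$ from (4.1) by testing with dipoles.

**Lemma 4.5.** *Assume* (4.1). *There is $\delta_0>0$ with the following property. If $x,x_0\in K$, $0<r\le R=|x-x_0|$, and $\Theta(x,\cdot)\le\delta_0$ on $[r,R]$, then $a(x,r)\ge\kappa/2$.*

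*Proof.* Let $s=\min\{|x'-x|\colon x'\in K\setminus B_r(x)\}\in[r,R]$. Since $\mu$ does not charge $B_s(x)\setminus B_r(x)$,

$$|a(x,r)-a(x,s)|\lesssim\frac{\mu(B_r(x))}r+\int_{|\eta-x|\ge s}\frac{s\,\mathrm d\mu(\eta)}{|\eta-x|^2}\lesssim\delta_0.$$

It therefore suffices to show that $\liminf a(x^k,s_k)\ge\kappa$ whenever $x^k,x^k+s_ke_k\in K$, $s_k>0$, $|e_k|=1$, and $\Theta(x^k,s_k)\to0$. In this situation $s_k\to0$ by (4.3), and we may assume $e_k\to e$.

Dirac measures at points of $K$ are weak-$\star$ limits of normalized restrictions of $\mu$. So the inequality in (4.1) also holds for $v_k=\delta_{x^k}-\delta_{x^k+s_ke_k}$. By (2.1),

$$s_k(Gv_k)(x^k+s_k\,\cdot)\to N(\delta_0-\delta_e)\ne0\quad\text{in }L^2(\mathbb R^3),$$

where $\delta_0-\delta_e$ is the difference of the Dirac measures at $0$ and $e$. The functions $f_{ww}(\cdot,\bar w)(x^k+s_k\,\cdot)-a(x^k,s_k)$ are uniformly bounded. By (4.6) and the continuity of $y_d$, they tend to zero locally in measure. Rescaling the inequality for $v_k$ and passing to the limit proves the claim. ∎

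*Proof of Proposition 4.3.* Fix $x_0\in K$ and let $x\in K\setminus\{x_0\}$ be close to $x_0$. Put $R=|x-x_0|$, $e=(x_0-x)/R$, $r_j=2^{-j}R$, $\Theta_j=\Theta(x,r_j)$, $a_j=a(x,r_j)$, and

$$\epsilon(R)=\Theta(x_0,R)+\sum_{j\ge0}\omega(r_j).$$

By (4.5) and the Dini condition, $\epsilon(R)\to0$ as $R\to0$. By (4.4), $\Theta_0\lesssim\epsilon(R)$. We will propagate this smallness to all smaller scales. To simplify notation we translate $x$ to the origin.

*Step 1: second differences.* Since $P\ge0=P(0)$,

$$q_j:=r_j^{-2}\big(P(r_je)+P(-r_je)-2P(0)\big)\ge0.$$

Apply Lemma 4.4 to

$$L\varphi=R^{-2}\big(\varphi(-Re)-6\varphi(0)+8\varphi(Re/2)-3\varphi(Re)\big).$$

Because $P(0)=P(Re)=0$, we get $q_0\le LP\lesssim\epsilon(R)$.

The corresponding second difference of $M$ is $\frac1{8\pi}\int\ell_j\,\mathrm d\mu$, where

$$\ell_j(\eta)=\frac{|\eta+r_je|+|\eta-r_je|-2|\eta|}{r_j^2}=\int_{-1}^1(1-|\theta|)\frac{|\eta\times e|^2}{|\eta+\theta r_je|^3}\,\mathrm d\theta.$$

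The last formula holds off the segment $[-r_je,r_je]$. We compare $\ell_j$ with

$$\tilde\ell_j(\eta)=\frac{|\eta\times e|^2}{(r_j+|\eta|)^3},$$

which is nondecreasing in $j$. The integral formula and $0\le\ell_j\le2/r_j$ show that

$$0\le\ell_j-\tilde\ell_j\lesssim r_j(r_j+|\eta|)^{-2}.$$

On $B_{r_j/4}$ we have $\ell_j\ge3/(2r_j)$ and $\tilde\ell_j\le1/(16r_j)$. Therefore

$$\frac{\mu(B_{r_{j+2}})}{r_{j+2}}\lesssim b_j:=\frac1{8\pi}\int(\ell_j-\tilde\ell_j)\,\mathrm d\mu\lesssim\Theta_j.\tag{4.7}$$

*Step 2: almost monotonicity.* By Lemma 4.5 and (4.4) there is $\delta\in(0,1/3]$ such that $\Theta_0,\dots,\Theta_n\le\delta$ implies $a_0,\dots,a_n\ge\kappa/2$. Assume that $\Theta_0,\dots,\Theta_n\le\delta$, and write $E_j=\Theta_j^2\log(1/\Theta_j)$.

The difference of two consecutive second differences annihilates quadratic polynomials. For $1\le j\le n$, Lemma 4.4 thus gives

$$q_j-q_{j-1}+\frac{a_j}{8\pi}\int(\ell_j-\ell_{j-1})\,\mathrm d\mu\le C\big(E_j+\omega(r_j)\big).$$

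Since $a_j\ge0$ and $\tilde\ell_j\ge\tilde\ell_{j-1}$, the term with the integral is at least $a_j(b_j-b_{j-1})$. Also $|a_j-a_{j-1}|b_{j-1}\lesssim\Theta_j^2$ by (4.3), (4.4), and (4.7). We arrive at

$$q_j+a_jb_j\le q_{j-1}+a_{j-1}b_{j-1}+C\big(E_j+\omega(r_j)\big).\tag{4.8}$$

We sum this inequality and use $q_j\ge0$, $a_j\ge\kappa/2$, $q_0+a_0b_0\lesssim\epsilon(R)$, and (4.7). This yields

$$\frac{\mu(B_{r_i})}{r_i}\lesssim\epsilon(R)+\sum_{j=0}^nE_j\qquad\text{for }0\le i\le n+2,$$

where the cases $i=0,1$ come from (4.3). On the other hand, a decomposition into dyadic shells gives

$$\Theta_{n+1}\lesssim\Theta_0+\sum_{i=0}^{n+1}2^{-(n+1-i)/2}\,\frac{\mu(B_{r_i})}{r_i}.$$

Hence there is $C_0$, independent of $x$ and $n$, such that the numbers

$$X_n:=C_0\Big(\epsilon(R)+\sum_{j<n}E_j\Big)$$

satisfy $\Theta_0\le X_0$, and $\Theta_{n+1}\le X_{n+1}$ whenever $\Theta_0,\dots,\Theta_n\le\delta$. We may now decrease $\delta$ so that $C_0\delta\le1/2$.

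*Step 3: a discrete Osgood argument.* Let $\alpha=\exp(-2C_0\Lambda)$, and let $R$ be so small that $X_0^\alpha\le\delta$. We show by induction that $\Theta_n\le X_n\le X_0^\alpha$. This holds for $n=0$. Suppose it holds up to $n$. As $s\log(1/s)$ is increasing on $(0,1/3]$,

$$X_{j+1}\le X_j\big(1+C_0\Theta_j\log(1/X_j)\big),\qquad j\le n.$$

Taking logarithms, we find

$$\log\frac1{X_{j+1}}\ge(1-C_0\Theta_j)\log\frac1{X_j}\ge\exp(-2C_0\Theta_j)\log\frac1{X_j}.$$

By (4.5) this gives $X_{n+1}\le X_0^\alpha$, and Step 2 gives $\Theta_{n+1}\le X_{n+1}$.

We have proven $\Theta(x,r)\lesssim\epsilon(|x-x_0|)^\alpha$ for $r\le|x-x_0|$. For $r\ge|x-x_0|$ we have $\Theta(x,r)\lesssim\Theta(x_0,r)$ by (4.4). Thus $\Theta(x,r)\to0$ as $(x,r)\to(x_0,0)$ with $x\in K$. Since $K$ is compact, $\sup_{x\in K}\Theta(x,r)\to0$. Every ball of radius $r$ that meets $K$ lies in a ball of radius $2r$ centred in $K$, so (4.2) follows from (4.3). ∎

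**Remark 4.6.** For constant $\xi$, condition (4.1) is automatic. Proposition 4.3 is then a regularity result for the optimal control of the linear problem of [3, 13], and the Dini condition is again sharp. Indeed, Section 3.2 and Steps 1 and 2 of Section 3.3 use only the first assertion of Lemma 3.2, which for constant $\xi$ holds whenever $c>\phi(b+t)$. They produce an optimal control with mass $8tr_k$ on discs of radius $r_k\to0$.

**4.2. The second-order expansion.** Even under (4.2), a small perturbation of $\bar u$ may have an unbounded potential. We show that this does not affect the expansion to second order. The proof is a stopping-time argument in the manner of Gehring [6]. For the related use of small mean oscillation in place of uniform smallness in the calculus of variations, see [9].

**Proposition 4.7.** *Let $\bar u$ be stationary and satisfy* (4.2). *For all $A,\vartheta>0$ there is $\varepsilon>0$ with the following property. If $z=G(u-\bar u)$, $\|z\|_2\le\varepsilon$, and $D(u)\le A\|z\|_2^2$, then*

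$$\int_\Omega\min(z^2,|z|^3)\,\mathrm dx\le\vartheta\|z\|_2^2.$$

*Proof.* The sets $K_\pm=\{\mp\bar p\ge\gamma/2\}$ are disjoint compact subsets of $\Omega$. Put $u_1=u^+|_{K_+}-u^-|_{K_-}$ and $z_1=G(u_1-\bar u)$. Then $\|u-u_1\|_{\mathcal M}\le2D(u)/\gamma$, and so $\|z-z_1\|_2\lesssim A\|z\|_2^2$. Moreover,

$$\min(z^2,|z|^3)\lesssim|z_1|^{5/2}+|z-z_1|^2.$$

It therefore suffices to prove, for each $\lambda>0$ and with a constant independent of $\lambda$, that

$$\int|z_1|^{5/2}\,\mathrm dx\lesssim\lambda^{1/2}\|z_1\|_2^2\qquad\text{if }\|z_1\|_2\text{ is small enough.}\tag{4.9}$$

Consider a ball $B_{2r}(x)\subset\Omega$ that meets at most one of the sets $K_\pm$. There $u_1$ has a sign. Testing $-\Delta z_1=u_1-\bar u$ with a cut-off function gives

$$|u_1-\bar u|(B_{3r/2}(x))\lesssim|\bar u|(B_{2r}(x))+r^{-2}\int_{B_{2r}(x)}|z_1|.$$

On $B_{3r/2}(x)$, the function $z_1$ is the sum of a harmonic function and the Newtonian potential of the restriction of $u_1-\bar u$ to that ball. Since $|\cdot|^{-1}\in L^{5/2}_{\rm loc}$, Minkowski's inequality and the mean value property yield

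$$\Big(r^{-3}\int_{B_r(x)}|z_1|^{5/2}\Big)^{2/5}\lesssim\frac{|\bar u|(B_{2r}(x))}r+r^{-3}\int_{B_{2r}(x)}|z_1|.\tag{4.10}$$

The function $|z_1|$ is subharmonic on $\mathbb R^3\setminus(K_+\cup K_-)$. If $\|z_1\|_2$ is small, the set $\{|z_1|>\lambda\}$ therefore lies in an arbitrarily small neighbourhood of $K_+\cup K_-$. For almost every $x$ in this set there is a largest $r_x>0$ with

$$\int_{B_{r_x}(x)}z_1^2=\lambda^2|B_{r_x}|,$$

and $r_x^3\lesssim\lambda^{-2}\|z_1\|_2^2$. For small $\|z_1\|_2$ we can thus apply (4.10) with $r=5r_x$. Its right-hand side is $\lesssim\lambda$, by (4.2) and the maximality of $r_x$. Hence

$$\int_{B_{5r_x}(x)}|z_1|^{5/2}\lesssim\lambda^{5/2}r_x^3\lesssim\lambda^{1/2}\int_{B_{r_x}(x)}z_1^2.$$

Vitali's covering lemma now bounds the part of the integral in (4.9) over $\{|z_1|>\lambda\}$. On the complement, $|z_1|^{5/2}\le\lambda^{1/2}z_1^2$. ∎

*Proof of Theorem 4.1.* For $v=\psi\bar u$ with bounded $\psi$ we have $D(\bar u+tv)=0$ for small $|t|$. By (2.5), (2.6), and dominated convergence, each of (MG) and (QG) therefore implies (4.1). In either case Proposition 4.3 gives (4.2).

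Choose $A$ with $|\mathcal R(x,z)|\le(A-1)z^2$ and $\frac12|f_{ww}(x,\bar w)|\le A-1$, and consider the two quantities

$$\hat J(\bar u+v)-\hat J(\bar u)\qquad\text{and}\qquad D(\bar u+v)+\tfrac12F''(\bar u)v^2.$$

If $D(\bar u+v)\ge A\|Gv\|_2^2$, both are at least $\|Gv\|_2^2$. For all other $v$, (2.5), (2.6), and Proposition 4.7 show that they differ by $o(\|Gv\|_2^2)$ as $\|Gv\|_2\to0$. Hence (MG) and (QG) are equivalent. That (SSC) implies (MG) was noted in Section 2.2. ∎

We close with the limits of these results. The proof of Proposition 4.3 uses the explicit kernels of the Laplacian and the fact that $\operatorname{supp}\bar u$ stays away from $\partial\Omega$. We do not claim Theorem 4.1 for the measurable coefficient matrices or mixed boundary conditions admitted in [7], nor Theorem 3.1 for large $\gamma$.
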